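# Learning Unions of Half-Spaces in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unions and intersections of $s$ half-spaces with arbitrary real weights are shown to be learnable over $\{0,1\}^n$, under every distribution, in time $2^{O(\sqrt{n\log n\log s})}$ times a polynomial. To our knowledge this is the first $2^{o(n)}$ bound for polynomially many half-spaces. For statistical query algorithms the exponent is optimal to within a factor $O(\log n)$. The proof rests on a generalization bound for samples far smaller than the Vapnik–Chervonenkis dimension: with probability at least $1/2$, every half-space containing $r$ random points has probability at least $(r+1)^{-n/r}/(2r)$. The method extends to integer grids, nested differences of polyhedra, and noisy examples.

Categories and Subject Descriptors: F.2.2 **[Analysis of Algorithms and Problem Complexity]**: Nonnumerical Algorithms and Problems; I.2.6 **[Artificial Intelligence]**: Learning

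General Terms: Algorithms, Theory

Additional Key Words and Phrases: Intersections of half-spaces, Occam algorithms, PAC learning, sample–time trade-offs, statistical queries, threshold functions

## 1. *Introduction*

Blumer, Ehrenfeucht, Haussler, and Warmuth [4] showed how to learn finite unions and intersections of geometric concepts in Valiant's model [22]. Their algorithm lists all the ways in which one concept of the base class can meet the sample, and then covers the positive examples greedily. For half-spaces in $E^n$ and a sample of size $m$, the list can have about $m^n$ entries. The algorithm is therefore polynomial in each fixed dimension, but on $\{0,1\}^n$ it offers no gain over memorizing a table of size $2^n$. The same authors asked whether even two half-spaces can be learned efficiently as the dimension grows, and whether examples can be traded for computation.

In this paper we show that such a trade reduces the exponent from $n$ to about $\sqrt n$. A union of $s$ half-spaces over $\{0,1\}^n$ can be learned to error $\epsilon$, with confidence $1-\delta$, in time

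$$2^{O(\sqrt{n\log n\log s})}\,\mathrm{poly}(s,1/\epsilon,\log(1/\delta)).$$

Nothing is assumed about the distribution, the weights, or the margin, and the hypothesis is again a union of half-spaces. By exchanging the labels, the same holds for intersections, that is, for the feasible sets of 0–1 programs with $s$ constraints.

The algorithm repeats three steps:

1. Choose about $\sqrt n$ uncovered positive examples at random.
2. Separate them from all the negative examples by linear programming, if possible.
3. Keep the resulting half-space if it covers enough other positive examples.

The difficulty is to see why step 3 should ever succeed. Half-spaces have Vapnik–Chervonenkis (VC) dimension $n+1$, so the usual theory allows a half-space fitted to $\sqrt n$ points to contain those points and nothing else. We prove that on the cube this cannot typically happen.

Earlier distribution-free algorithms restrict the weights, the margin, or the number of half-spaces. Those of Klivans, O'Donnell, and Servedio [12] and Klivans and Servedio [14] represent the target as the sign of a polynomial, and need small weights or a large margin. Sherstov [21] showed that without such restrictions two half-spaces may require degree $\Omega(n)$. Disjunctive normal form (DNF) formulas are a special case of our problem. They were learned in subexponential time by Bshouty [5], and later with exponent about $n^{1/3}$ [13].

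Two recent results are closest to ours. Alman, Patel, and Servedio [1] learn any Boolean function of $s$ half-spaces in $E^n$ in time $2^{\sqrt n(\log n)^{O(s)}}$. They allow more general inputs and targets than we do, but the bound is subexponential only for $s=O(\log n/\log\log n)$. Patel and Vempala [18] learn intersections with margin $\rho$ in time $2^{O(\sqrt{n\log(1/\rho)\log s})}\,\mathrm{poly}(s,1/\epsilon,1/\rho)$. On the cube, even the comparison of two binary numbers has margin $2^{-\Omega(n)}$, so this bound is exponential in general. We credit to their work the plan of guessing a few examples from one half-space and separating them from a large sample of the opposite class. Our contribution is a generalization bound that involves no margin and applies to every separating half-space.

That bound is proved in Section 2 (Theorem 2.1). Section 3.1 gives the learning algorithm, with a parameter that trades sample size against time (Theorem 3.1.2). Section 3.2 extends it to nested differences of $\ell$ polyhedra, with exponent about $n^{\ell/(\ell+1)}$. Section 3.3 adapts constructions of Klivans and Sherstov [15, 16] to give limits on further improvement. The Appendix treats stochastic targets, Euclidean domains, and statistical queries.

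*Notation.* We write $X_{n,B}=\{0,1,\ldots,B\}^n$ for an integer $B\ge1$, so the cube is $X_{n,1}$. Samples are multisets. The base of $\log$ is 2, and that of $\ln$ is $e$. All implied constants are absolute.

## 2. *Generalization Below the VC Dimension*

*Definitions.* A *half-space* is a set $\{x\in E^n:w\cdot x\ge t\}$ with $w\in E^n$ and $t$ real. We allow $w=0$, so $\varnothing$ and $E^n$ are half-spaces. On a finite domain, open half-spaces define the same concepts. For finite $X\subseteq E^n$, let $\Sigma_X(r)$ be the number of distinct sums $x_1+\cdots+x_r$ with $x_1,\ldots,x_r\in X$. For $X=X_{n,B}$ this number is $(rB+1)^n$.

We want to bound from below the probability of a half-space that contains $r$ random points, where $r$ is much smaller than $n$. Some assumption on the domain is needed.

*Example 2.1.* Let $P$ be uniform on the points $(u,u^2,\ldots,u^n)$, $u=1,\ldots,V$, and let $r\le n/2$. For any $u_1,\ldots,u_r$, the inequality $\prod_i(u-u_i)^2\le0$ is linear in the coordinates. It defines a half-space that contains the $r$ chosen points and no others. The probability of this half-space is at most $r/V$, which can be arbitrarily small.

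In this example the sum of the $r$ points determines the points. The next theorem shows that overfitting of this kind requires a large number of sums.

**THEOREM 2.1.** *Let $P$ be any distribution on a finite set $X\subseteq E^n$, let $r\ge1$, and let $\theta>0$. Draw $r$ points independently from $P$. The probability that they all lie in some half-space $h$ with $P(h)\le\theta$ is at most*

$$\Sigma_X(r)\,r!\,\theta^r.$$

PROOF. Call a half-space *light* if its probability is at most $\theta$. Call a sequence of points light if it is empty or lies in a light half-space. A subsequence of a light sequence is light. Let $p_j(z)$ be the probability that $j$ independent points form a light sequence with sum $z$. We show by induction that

$$p_j(z)\le j!\,\theta^j\quad\text{for every }z.$$

This is clear for $j=0$. Let $j\ge1$ and fix $z$. We may assume that some light sequence of length $j$ has sum $z$, since otherwise $p_j(z)=0$. Fix a light half-space $h_z$ containing one such sequence. Since $h_z$ is convex, it contains the average $z/j$.

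The complement of $h_z$ is also convex. Hence *every* sequence of length $j$ with sum $z$ has at least one term $x$ in $h_z$. If the sequence is light, deleting that term leaves a light sequence with sum $z-x$. There are $j$ possible positions for the term, so

$$p_j(z)\le j\sum_{x\in X\cap h_z}P(x)\,p_{j-1}(z-x)\le j\,\theta\,(j-1)!\,\theta^{j-1}.$$

This completes the induction. Adding $p_r(z)$ over the $\Sigma_X(r)$ possible sums gives the theorem. □

The convexity property used here is the classical asummability of threshold functions (see [17]). Counting sums of grid points also appears in the work of Kane, Lovett, Moran, and Zhang [9] on comparison queries, where the sample is larger than the dimension.

For the rest of the paper we put

$$\theta_r=\frac{1}{2r\,(rB+1)^{n/r}}.$$

**COROLLARY 2.2.** *Let $r$ points be drawn independently from any distribution $P$ on $X_{n,B}$. With probability at least $1/2$, every half-space $h$ containing them has $P(h)>\theta_r$.*

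PROOF. For $\theta=\theta_r$ the bound of Theorem 2.1 is $r!/(2r)^r\le1/2$. □

*Example 2.2.* The exponent $n/r$ is correct on the cube, up to a logarithmic factor. Suppose $2r$ divides $n$, and split the coordinates into blocks of length $2r$. Let $P$ be uniform on the points with exactly one 1 in each block. Any $r$ such points leave at least half of each block unused. The half-space on which the unused coordinates have sum at most 0 contains all $r$ points, and its probability is at most $2^{-n/(2r)}$.

## 3. *Subexponential Learnability*

*Definition.* An algorithm *learns* a class of concepts if, for every target $c$ in the class and every distribution $P$, given independent examples of $c$ drawn from $P$, it returns with probability at least $1-\delta$ a hypothesis $H$ with $P(H\,\Delta\,c)\le\epsilon$. The algorithm may flip coins. It is given $\epsilon$, $\delta$, and the parameters of the class.

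We use the following known facts. Our hypothesis spaces are finite or consist of unions of boundedly many half-spaces, so they are well behaved in the sense of [4].

**PROPOSITION 3.1.** *Let $\mathcal H$ be a well-behaved class of VC dimension at most $d$.*

(i) [4, Theorem A2.2] *For any Borel target and any distribution, if*
$$m\ge\max\Bigl(\frac4\epsilon\log\frac2\delta,\ \frac{8d}\epsilon\log\frac{13}\epsilon\Bigr),$$
*then with probability at least $1-\delta$ every member of $\mathcal H$ consistent with $m$ random examples has error at most $\epsilon$.*

(ii) [23] *A sample of size polynomial in $d$, $1/\epsilon$, and $\log(1/\delta)$ suffices, with probability at least $1-\delta$, for the frequency of every member of $\mathcal H$ to be within $\epsilon$ of its probability.*

(iii) [4, Section 2 and Lemma 3.2.3] *Half-spaces in $E^n$ have VC dimension $n+1$. Unions of $k$ half-spaces have VC dimension less than $2(n+1)k\log(3k)$.*

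To *separate* a finite set $T$ from a finite set $N$ means to solve the linear program

$$w\cdot x\ge t\quad(x\in T),\qquad w\cdot y\le t-1\quad(y\in N).$$

By scaling, it is feasible exactly when some half-space contains $T$ and misses $N$. It can be solved in time polynomial in the length of the data [10]. We never need any particular solution.

### 3.1 Unions and Intersections

**LEMMA 3.1.1.** *Let $S$ and $N$ be finite multisets in $X_{n,B}$, with $S$ nonempty. Suppose some half-space $g$ misses $N$ and contains at least a fraction $\mu>0$ of $S$. Let $T$ consist of $r$ independent uniform draws from $S$. Then with probability at least $\mu^r/2$, both of the following hold:*

(i) *$T$ can be separated from $N$;*

(ii) *every half-space containing $T$ contains at least a fraction $\theta_r\mu$ of $S$.*

PROOF. With probability at least $\mu^r$ we have $T\subseteq g$, which gives (i). Conditioned on this event, $T$ consists of $r$ independent draws from the uniform distribution on $S\cap g$. Corollary 2.2, applied to that distribution, gives (ii) with conditional probability at least $1/2$. □

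We insert this lemma into the covering method of [4, Theorem 3.2.4].

*Algorithm $A_r$.* Given $m$ examples, let $S$ be the positive ones and $N$ the negative ones. Set $H=\varnothing$ and $k=\lfloor(s/\theta_r)\ln m\rfloor+1$. While $S$ is nonempty, perform a *round* of at most $\lceil2s^r\ln(2k/\delta)\rceil$ *trials*, each as follows.

1. Draw $r$ points independently and uniformly from $S$.
2. Try to separate them from $N$.
3. If this yields a half-space $h$ containing at least $\theta_r|S|/s$ members of $S$, add $h$ to $H$, delete those members from $S$, and end the round.

Return $H$ when $S$ is empty, or when every trial of a round fails.

**THEOREM 3.1.2.** *Let $r\ge1$ and $M=2rns(rB+1)^{n/r}/\epsilon$. Algorithm $A_r$ learns unions of $s$ half-spaces over $X_{n,B}$ from*

$$m=O\Bigl(M\log^3M+\frac1\epsilon\log\frac2\delta\Bigr)$$

*examples, in time $s^r\,\mathrm{poly}(m,\log B)$.*

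PROOF. At the start of any round, the $s$ half-spaces of the target cover $S$ and miss $N$. One of them contains at least a fraction $1/s$ of $S$. By Lemma 3.1.1, each trial succeeds with probability at least $s^{-r}/2$. Hence the round fails with probability at most $\delta/(2k)$.

After $k$ successful rounds, the number of points left in $S$ is at most $m(1-\theta_r/s)^k<1$. Thus $H$ is always a union of at most $k$ half-spaces, and with probability at least $1-\delta/2$ it is consistent with the sample.

The number $k$ depends on the size of the sample but not on its contents. We may therefore apply Proposition 3.1(i), with $\delta/2$ in place of $\delta$, to the class of unions of $k$ half-spaces. By part (iii) we can take $d=2(n+1)k\log(3k)$. Since $M=ns/(\epsilon\theta_r)$,

$$\frac{8d}\epsilon\log\frac{13}\epsilon=O\bigl(M\log M\cdot\log m\cdot\log(M\log m)\bigr).$$

This is at most $m$ whenever $m\ge KM\log^3M$, for a suitable constant $K$. The stated sample size therefore meets both conditions of the proposition, and $H$ has error at most $\epsilon$ with probability at least $1-\delta$.

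Finally, the algorithm solves $O(ks^r\log(2k/\delta))$ linear programs, each of size polynomial in $m$ and $\log B$. □

Increasing $r$ from 1 toward $n$ reduces the sample size and increases the number of trials. Balancing the two gives our main result.

**COROLLARY 3.1.3.** *For $s\ge2$, unions and intersections of $s$ half-spaces over $X_{n,B}$ can be learned in time*

$$2^{O\left(\sqrt{n\log(nB+1)\log s}\right)}\,\mathrm{poly}(s,1/\epsilon,\log(1/\delta)).$$

PROOF. Let $b=\log(nB+1)$ and $r=\lceil\sqrt{nb/\log s}\,\rceil$. Since $b\le nB$, we have $r\le nB$, and so $\log(rB+1)\le2b$. It follows that

$$s^r\le s\,2^{\sqrt{nb\log s}},\qquad (rB+1)^{n/r}\le2^{2\sqrt{nb\log s}}.$$

Now apply Theorem 3.1.2. Factors polynomial in $n$, $r$, and $\log B$ are absorbed in the exponential. For intersections, exchange the labels and complement the hypothesis. □

*Example 3.1.1.* Fix $\epsilon$ and $\delta$. On the cube, the union of two half-spaces is learned in time $2^{O(\sqrt{n\log n})}$, and a union of polynomially many in time $2^{O(\sqrt n\log n)}$. The time remains $2^{o(n)}$ for $s=2^{o(n/\log n)}$. For polynomially many half-spaces, it remains $2^{o(n)}$ when each coordinate is an integer of $o(n/\log n)$ bits.

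*Example 3.1.2.* The map $x\mapsto(x,\|x\|^2)$ sends $X_{n,B}$ into $X_{n+1,nB^2}$ and turns balls into half-spaces. Unions of $s$ balls with arbitrary centers and radii are therefore learnable within the bound of Corollary 3.1.3.

### 3.2 Nested Differences

So far one of the two classes has been convex. The method also tolerates a limited amount of alternation.

*Definition.* Let $K_1,\ldots,K_\ell$ each be an intersection of at most $s$ half-spaces. Their *nested difference* is

$$K_1-(K_2-(K_3-\cdots-K_\ell)).$$

Put $a_j=1$ for even $j$ and $a_j=0$ for odd $j$. The label of $x$ is then $a_j$, where $j$ is the first index with $x\notin K_j$, or $j=\ell+1$ if there is none.

A half-space coming from a late index may now contain examples of both labels. We show that at some index there is a half-space whose wrong examples are so rare that a subsample misses them. The hypothesis is a decision list in the sense of Rivest [20]: a sequence of rules $(h,a)$, where $x$ receives the label $a$ of the first rule with $x\in h$.

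**THEOREM 3.2.1.** *Nested differences of $\ell$ intersections of at most $s$ half-spaces over $X_{n,B}$ can be learned in time*

$$(2nBs/\epsilon)^{O\left(n^{\ell/(\ell+1)}\right)}\,\mathrm{poly}(\log(1/\delta)).$$

PROOF. Write $X=X_{n,B}$ and put

$$A=\lceil2nBs/\epsilon\rceil,\qquad t=n^{\ell/(\ell+1)},\qquad\kappa=\lfloor n^{1/(\ell+1)}\rfloor.$$

Then $\kappa^\ell\le t$ and $n/\kappa\le2t$. If $\kappa<32$, then $|X|\le A^n\le A^{32t}$, and by Proposition 3.1(i) it suffices to memorize the positive examples. So assume $\kappa\ge32$, which implies $\ell\le\log n$.

For $0\le j\le\ell$, let $\lambda_j=\kappa^{\ell-j}$ and $\tau_j=A^{-\lambda_j}$. For $1\le j\le\ell$, let

$$\sigma_j=\tau_{j-1}^{1/16},\qquad r_j=\lceil32n/\lambda_{j-1}\rceil.$$

We have $\lambda_{j-1}\ge32\lambda_j\ge32$, so $r_j\le n$. Also $\theta_r\ge A^{-2n/r}$ for every $r\le n$. These inequalities give

$$\sigma_j\le\tau_j^2\le A^{-2},\qquad\theta_{r_j}\ge\sigma_j,\qquad\lambda_jr_j\le65t.\tag{1}$$

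The algorithm takes $m$ examples and builds its list in rounds, deleting the examples covered by each new rule. Let $Q$ be the uniform distribution on the remaining examples, and let $Q_a(h)$ be the fraction of them that lie in $h$ and have label $a$. If no examples remain, or at most a fraction $\tau_\ell$ have a label other than $a_{\ell+1}$, the algorithm ends the list with the rule $(X,a_{\ell+1})$. Otherwise it looks for a *good rule*, meaning a pair $(h,a_j)$ with $1\le j\le\ell$ and

$$Q_{a_j}(h)\ge\sigma_j^2,\qquad Q_{1-a_j}(h)\le\sigma_j^3.$$

A *trial at level $j$* draws from $Q$ a first group of $r_j$ examples and an independent second group of $\lceil\sigma_j^{-12}\rceil$ examples. It tries to separate the first group from those members of the second whose label is not $a_j$. It then checks by counting whether the resulting rule is good.

We claim that for some $j$, a trial at level $j$ finds a good rule with probability at least $A^{-130t}/4$.

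Let $V_j=X-(K_1\cap\cdots\cap K_j)$, with $V_0=\varnothing$. Points outside $V_\ell$ have label $a_{\ell+1}$, so $Q(V_\ell)>\tau_\ell$. Take the least $j$ with $Q(V_j)\ge\tau_j$. Then $j\ge1$ and

$$Q(V_j-V_{j-1})\ge\tau_j-\tau_{j-1}\ge\tau_j/2.$$

On $X$, the complement of $K_j$ is a union of at most $s$ half-spaces. One of them, say $g$, satisfies $Q(g-V_{j-1})\ge\tau_j/(2s)\ge\tau_j^2$. Every example in $g-V_{j-1}$ has label $a_j$. Consequently

$$Q_{1-a_j}(g)\le Q(V_{j-1})<\sigma_j^{16}.$$

Apply Corollary 2.2 to $Q$ conditioned on $g-V_{j-1}$. By (1), with probability at least $\tau_j^{2r_j}/2\ge A^{-130t}/2$, the first group lies in $g$ and every half-space $h$ containing it has

$$Q_{a_j}(h)\ge\theta_{r_j}\tau_j^2\ge\sigma_j^2.$$

The second group includes an example in $g$ with label $1-a_j$ with probability at most $2\sigma_j^4\le1/4$. Next, $\sigma_j^{-1}\ge\max(4,n+1)$, and hence

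$$8(n+1)\sigma_j^{-3}\log(13\sigma_j^{-3})\le\sigma_j^{-12}.$$

Apply Proposition 3.1(i) to the sets $h\times\{1-a_j\}$, with the empty target. With probability at least $3/4$, every $h$ that avoids the examples of label $1-a_j$ in the second group has $Q_{1-a_j}(h)\le\sigma_j^3$. When all the favorable events occur, $g$ shows that the linear program is feasible, and every solution is a good rule. The two groups are independent, so the claim follows.

A good rule removes at least a fraction $A^{-t}$ of the remaining examples. The list therefore has at most $k=\lceil A^t\ln m\rceil+2$ rules. If each round allows $\lceil4A^{130t}\ln(2k/\delta)\rceil$ trials at every level, all rounds succeed with probability at least $1-\delta/2$.

Each good rule mislabels at most a fraction $\sigma_j\le\epsilon/2$ of the examples it removes. The last rule mislabels at most a fraction $\tau_\ell\le\epsilon/2$. Thus the list has error at most $\epsilon/2$ on the sample.

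Half-spaces define at most $|X|^{n+1}+1$ subsets of $X$ [4, Proposition A2.1], so the logarithm of the number of possible lists is $O(kn^2\log A)$. By Hoeffding's inequality and a union bound, some $m=A^{O(t)}\log(2/\delta)$ makes the sample error of every such list accurate to within $\epsilon/2$, with probability at least $1-\delta/2$. The time bound follows. □

### 3.3 Lower Bounds

In the statistical query model of Kearns [11], the learner may draw unlabeled points. It obtains information about labels only by asking for the probability of an event, to within a stated tolerance. Theorem A3.1 shows that our algorithm can be carried out in this model, with the exponent of Corollary 3.1.3 when $\epsilon$ is constant.

Call two concepts *uncorrelated* if they disagree with probability exactly $1/2$. If a class contains $D$ pairwise uncorrelated concepts, then learning it to error $1/4$ requires $D^{\Omega(1)}$ queries or tolerance $D^{-\Omega(1)}$, even when the distribution is known [3]. Klivans and Sherstov [15] obtained a lower bound of $2^{\Omega(\sqrt n)}$ for intersections of half-spaces in this way. The following variant records the dependence on $s$.

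**THEOREM 3.3.1.** *For $n+1\le s\le2^n$, there is a distribution on $\{0,1\}^n$ under which there are*

$$2^{\Omega\left(\sqrt{n\log s/\log(n+1)}\right)}$$

*pairwise uncorrelated unions of $s$ half-spaces.*

PROOF. Let $\ell=\lfloor\log s/\log(n+1)\rfloor$ and $q=\lfloor\sqrt{n/\ell}\rfloor$. Choose $y$ uniformly in $\{0,1\}^{q\ell}$, and split its coordinates into $\ell$ blocks of length $q$. Let $x$ list the products $y_iy_{i'}$, $i\le i'$, within each block. There are at most $\ell q^2\le n$ of these, and we pad $x$ with zeros to length $n$.

Fix a set $I$ of coordinates of $y$. Let $u_j(y)$ be the sum of those coordinates in $I$ that lie in block $j$. For each $v\in\{0,\ldots,q\}^\ell$, the inequality

$$\sum_{j=1}^{\ell}(u_j(y)-v_j)^2\le0$$

is linear in $x$, and it holds exactly when $u(y)=v$. Take the union of these half-spaces over all $v$ with odd sum. This expresses the parity of $I$ as a union of at most $(q+1)^\ell\le s$ half-spaces. The $2^{q\ell}$ parities are pairwise uncorrelated, and $q\ell\ge\sqrt{n\ell}/2$. □

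Thus, for constant $\epsilon$ and $s$ in this range, the upper and lower exponents for statistical queries differ by a factor $O(\log n)$.

For unrestricted algorithms, the lifting used in [16] gives evidence of the same limit. Let $a,y\in\{0,\ldots,q-1\}^k$, with $q$ polynomial in $k$. Each level set of $a\cdot y$ is a half-space in the $O(k^2\log k)$ binary digits of the numbers $y_i$ and $y_iy_{i'}$. Hence any Boolean function of $a\cdot y\bmod q$ is a union of polynomially many half-spaces. A learner for such unions with running time $2^{O(n^{1/2-\alpha})}$, $0<\alpha<1/2$, would learn all these functions in time $2^{O(k^{1-\alpha})}$. They include the decryption functions of Regev's lattice-based cryptosystem [19].

## 4. *Summary and Open Problems*

The VC dimension determines how many examples force a consistent half-space to be accurate. On a grid, far fewer examples force it to cover a small but usable part of the target, and their number is controlled by the number of sums. This is enough to make the covering method of [4] run in subexponential time, with the best possible power of $n$ in the exponent for statistical query algorithms.

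The following questions remain open.

1. Can unions of polynomially many half-spaces be learned in time $2^{o(n)}$ on arbitrary real inputs? Our bound is no longer subexponential once coordinates have about $n$ bits. Example 2.1 shows that an arbitrary separating half-space will not do.
2. Is the union of two half-spaces polynomially learnable? We have not settled this question of [4].
3. Is the trade-off of Theorem 3.1.2 necessary for small samples? Is the exponent $\ell/(\ell+1)$ of Theorem 3.2.1 optimal for $\ell\ge2$?

## *Appendix A*

Throughout the Appendix, let $\mu=\epsilon/(2s)$, and choose $r$ as in Corollary 3.1.3 with $1/\mu$ in place of $s$. Put $\beta=\theta_r\mu$. We write $\mathcal T$ for any bound of the form

$$2^{O\left(\sqrt{n\log(nB+1)\log(2s/\epsilon)}\right)}\,\mathrm{poly}(s,1/\epsilon,\log(1/\delta)).$$

The calculation in that corollary shows that $\mu^{-r}$ and $1/\beta$ are at most $\mathcal T$.

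### A1. *Stochastic Target Concepts*

Let $P$ be an arbitrary distribution on $X_{n,B}\times\{0,1\}$, and write $P_a(H)=P(H\times\{a\})$. In the reliable learning model of Kalai, Kanade, and Mansour [7], the learner competes with the best concept that has no false positives. Kanade and Thaler [8] gave a subexponential algorithm in this model for majorities. The next theorem allows arbitrary weights.

**THEOREM A1.1.** *Let $p^*$ be the largest value of $P_1(c)$ over unions $c$ of $s$ half-spaces with $P_0(c)=0$. In time $\mathcal T$ one can find a union of half-spaces $H$ that, with probability at least $1-\delta$, satisfies $P_0(H)\le\epsilon$ and $P_1(H)\ge p^*-\epsilon$.*

PROOF. Let $k=\lfloor1/\beta\rfloor$, and run $A_r$ with two changes. A half-space is accepted if it contains at least $\beta m$ members of $S$, and each round allows $\lceil2\mu^{-r}\ln(2(k+1)/\delta)\rceil$ trials. At most $k$ half-spaces are accepted, and none contains a negative example.

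Fix an optimal $c$. Almost surely it contains no negative example. While $c$ contains at least $\epsilon m/2$ members of $S$, one of its half-spaces contains at least $\mu m$ of them. Apply Lemma 3.1.1 with the fraction $\mu m/|S|\ge\mu$. It shows that each trial succeeds with probability at least $\mu^r/2$. Hence, with probability at least $1-\delta/2$, fewer than $\epsilon m/2$ examples in $c$ remain uncovered when the algorithm stops.

Since $k\ge s$, both $c$ and $H$ are unions of at most $k$ half-spaces. By Proposition 3.1(ii) and (iii), a sample of size at most $\mathcal T$ estimates $P_0$ and $P_1$ on all such unions to within $\epsilon/4$, with probability at least $1-\delta/2$. Both inequalities follow. □

### A2. *Euclidean Domains*

Theorem 2.1 also gives a short proof of a bound of the type obtained in [18]. Let $c$ be a union of $s$ half-spaces, and let $0<\rho\le1$. Call $x$ *deep* in one of them if it contains the cube $x+[-\rho,\rho]^n$. No condition is placed on the negative examples.

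**THEOREM A2.1.** *Let $P$ be a distribution on $[0,1]^n$. Suppose the points of $c$ that are deep in none of its half-spaces have probability at most $\eta$. Then $c$ can be learned to error $\eta+2\epsilon$ in time $\mathcal T$, with $B=\lceil1/\rho\rceil$, times a polynomial in the length of the examples.*

PROOF. Let $\tilde x$ be a nearest point to $x$ in $B^{-1}X_{n,B}$, and let $Z=[-1/(2B),1/(2B)]^n$. Then

$$x\in\tilde x+Z\subseteq x+[-\rho,\rho]^n.$$

For $h=\{x:w\cdot x\ge t\}$, the points $z$ with $z+Z\subseteq h$ form the half-space

$$h^\circ=\{z:w\cdot z\ge t+\|w\|_1/(2B)\}.$$

Run the algorithm of Theorem A1.1, but require $\tilde x\in h^\circ$ for each of the $r$ chosen points. With auxiliary variables bounding the $|w_i|$, this is still a linear program.

Suppose at least $\mu m$ members of $S$ are deep in one target half-space $g$. With probability at least $\mu^r$ all the chosen points are among them, and then a suitable scaling of $g$ is feasible. Apply Corollary 2.2 to the distribution of $B\tilde x$ over these members. With conditional probability at least $1/2$, every solution $h$ has $\tilde x\in h^\circ$, and therefore $x\in h$, for at least $\beta m$ of them.

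The deep points themselves form a union of $s$ half-spaces. The rest of the preceding proof applies to this union. It gives $P(H-c)\le\epsilon$ and $P(H\cap c)\ge P(c)-\eta-\epsilon$. □

### A3. *Statistical Queries and Classification Noise*

We use the algorithm of Dunagan and Vempala [6], in the form stated in [2]. Suppose a distribution on unit vectors in $E^d$ is labeled by a homogeneous half-space with margin $\gamma$. Using statistical queries, the algorithm returns with probability at least $1/2$ a half-space of error at most $\nu$. Its running time and inverse tolerance are polynomial in $d$, $1/\nu$, and $\log(1/\gamma)$.

To apply this on $X_{n,B}$, replace $x$ by the unit vector in the direction $(x,1)$. By Cramer's rule, every half-space on $X_{n,B}$ then has a representation with $\log(1/\gamma)\le\mathrm{poly}(n,\log B)$.

**THEOREM A3.1.** *Unions of $s$ half-spaces over $X_{n,B}$ can be learned from statistical queries and unlabeled points, with time and inverse tolerance at most $\mathcal T$. Consequently, they can be learned with random classification noise of rate $\eta<1/2$ in time $\mathcal T\cdot\mathrm{poly}(1/(1-2\eta))$.*

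PROOF. Write $X=X_{n,B}$. First estimate $P(X-c)$ to within $\epsilon/4$. If the estimate is below $3\epsilon/4$, return $X$. We may therefore assume $P(X-c)\ge\epsilon/2$. Set $\nu=\epsilon\beta/16$ and $H=\varnothing$.

A trial draws $r$ unlabeled points. Let $D$ be the distribution that puts half its mass uniformly on these points, labeled 1, and half on $P$ conditioned on $X-c$, labeled 0. A query to $D$ with tolerance $\tau$ can be answered by two queries to the target with tolerance $\Omega(\epsilon\tau)$. Run the algorithm of [6] on $D$ with accuracy $\nu/2$, stopping it if it exceeds its time bound.

If it returns $h$, estimate $P(h-c)$ to within $\nu$ and $P((h\cap c)-H)$ to within $\beta/4$. Add $h$ to $H$ if the first estimate is at most $2\nu$ and the second is at least $3\beta/4$. Return $H$ after $\lceil4\mu^{-r}\ln((2/\beta+1)/\delta)\rceil$ consecutive unsuccessful trials.

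Each accepted half-space covers a new part of $c$ of probability at least $\beta/2$, and has $P(h-c)\le3\nu$. So at most $2/\beta$ are accepted, and

$$P(H-c)\le6\nu/\beta<\epsilon/2.$$

Now suppose $P(c-H)>\epsilon/2$. Some target half-space $g$ has $P(g-H)\ge\mu$. By Corollary 2.2, with probability at least $\mu^r/2$ the chosen points lie in $g-H$ and every half-space $h$ containing them has $P((h\cap g)-H)\ge\beta$. In that case $D$ is labeled by $g$. With probability at least $1/2$, the returned half-space then has error at most $\nu/2<1/(2r)$ on $D$. It contains all $r$ points and has $P(h-c)\le\nu$, so it is accepted.

Each trial therefore succeeds with probability at least $\mu^r/4$ while $P(c-H)>\epsilon/2$. The probability of stopping before $P(c-H)\le\epsilon/2$ is at most $\delta$. This proves the first assertion. The second follows from Kearns's simulation of statistical queries by noisy examples [11]. □
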